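\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\DeclareMathOperator{\Sdet}{Sdet}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\sign}{sign}


\begin{document}
\title{\bf Real Symmetroids in the Plane:\\ Nonnegativity and Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
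\maketitle

\begin{abstract}
\noindent
Every complex ternary form is the determinant of a symmetric matrix of linear forms. We prove two real counterparts of this fact, in every degree and with no hypothesis on singularities or multiple factors. First, a real ternary form of degree $2d$ is nonnegative if and only if it is the Study determinant of a skew-Hermitian $d\times d$-matrix of quaternionic linear forms. This is a certificate of nonnegativity without denominators. Second, four elementary conditions decide whether a nonzero ternary form is the determinant of a real symmetric matrix of linear forms with a prescribed number of negative eigenvalues on each region cut out by the form. The first theorem contains Hilbert's theorem on ternary quartics, and the second contains the Helton--Vinnikov theorem. Both fail in four variables.
\end{abstract}

\section{Introduction}

A {\em symmetroid} is a hypersurface whose equation is the determinant of a symmetric matrix of linear forms. Symmetroids enter convex algebraic geometry twice. They bound spectrahedra, and they account for the extreme nonnegative quartics in four variables that are not squares \cite{BHORS}. The symmetroids in this paper are curves $V(f)$ in $\C\PP^2$. Thus $f$ is a ternary form of degree $n\geq 1$, proportional to the determinant of
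\begin{equation}\label{eq:net}
A(x)\;=\;x_0A_0+x_1A_1+x_2A_2,
\end{equation}
where $A_0,A_1,A_2$ are symmetric $n\times n$-matrices. We call (\ref{eq:net}) a {\em symmetric net}.

In their study of quartic surfaces, Ottem, Ranestad, Sturmfels and Vinzant \cite{ORSV} separate three ways in which a symmetroid can be defined over $\R$. It is {\em real} if its equation is real, {\em very real} if the matrices can be taken real, and {\em spectrahedral} if, in addition, their span can be made to contain a definite matrix. This gives three nested sets
\begin{equation}\label{eq:chain}
\mathcal{S}_{\rm spec}\;\subseteq\;\mathcal{S}_{\rm veryreal}\;\subseteq\;\mathcal{S}_{\rm real}.
\end{equation}
For plane curves the two outer sets are known. By the theorem of Dixon \cite{Dixon}, in the general version of \cite{Beau}, every real curve lies in $\mathcal{S}_{\rm real}$. By the theorem of Helton and Vinnikov \cite{HV}, which settled the Lax conjecture, $\mathcal{S}_{\rm spec}$ consists of the hyperbolic curves. Our subject is the set in the middle, together with a second real structure that explains the curves outside it.

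That structure is already visible for $n=2$. A conic with a real point is very real. The conic $x_0^2+x_1^2+x_2^2$ is not, as observed in \cite{ORSV}. It is the squared norm of the imaginary quaternion $x_0\qi+x_1\qj+x_2\qk$, which we regard as a skew-Hermitian $1\times1$-matrix. In general, write a $d\times d$-matrix over the quaternions $\HH$ as $M=Q+P\qj$, with $P$ and $Q$ complex. Its {\em Study determinant} is
\begin{equation}\label{eq:study}
\Sdet(M)\;=\;\det\begin{bmatrix}Q&P\\-\overline P&\overline Q\end{bmatrix}
\;=\;\det\begin{bmatrix}P&Q\\-\overline Q&\overline P\end{bmatrix}.
\end{equation}
This is always a nonnegative real number. The matrix on the right is symmetric precisely when $M$ is {\em skew-Hermitian}, that is, $M^*=-M$. A skew-Hermitian matrix of quaternionic linear forms therefore defines a real symmetroid with a nonnegative equation. Our first result is that every nonnegative ternary form arises in this way.

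\begin{theorem}\label{thm:quat}
A real ternary form $f$ of degree $2d$ is nonnegative if and only if
\[
f(x)\;=\;\Sdet(x_0M_0+x_1M_1+x_2M_2)
\]
for some skew-Hermitian matrices $M_0,M_1,M_2\in\HH^{d\times d}$.
\end{theorem}

Sums of squares of forms describe the nonnegative ternary forms only up to degree four \cite{Hil88}. From degree six onward, denominators are needed \cite{Hil93}. Theorem \ref{thm:quat} has no denominators, and it parametrizes the entire closed cone of nonnegative ternary forms by one polynomial map. There are no parameters to spare. The three matrices depend on $3(2d^2+d)$ real numbers, the group $SL_d(\HH)$ that acts by congruence has dimension $4d^2-1$, and the difference is the number $\binom{2d+2}{2}$ of coefficients of $f$.

We next consider real symmetric nets. Besides its determinant $f$, such a net has an {\em index function}. Its value $\iota(x)$ is the number of negative eigenvalues of $A(x)$, and it is locally constant on $\{x\in\R^3: f(x)\neq0\}$. The set where $\iota=0$ is the interior of the spectrahedral cone of the net. Our second result determines all pairs $(f,\iota)$. By a real zero of $f$ we always mean a zero in $\R\PP^2$.

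\begin{theorem}\label{thm:index}
Let $f$ be any nonzero real ternary form of degree $n$, and let $\iota$ be a locally constant integer-valued function on $\{x\in\R^3:f(x)\neq0\}$. There is a real symmetric $n\times n$ net with determinant $f$ and index function $\iota$ if and only if the following hold:
\begin{itemize}
\item[(a)] $\iota(x)+\iota(-x)=n$.
\item[(b)] The sign of $f(x)$ is $(-1)^{\iota(x)}$.
\item[(c)] At a smooth real point of the reduced curve $V(f)$, lying on a factor of multiplicity $m$, the values of $\iota$ on the two sides of the curve differ by at most $m$.
\item[(d)] If $n\equiv2 \pmod 4$, then $f$ has a real zero.
\end{itemize}
\end{theorem}

The Helton--Vinnikov theorem is the case in which $\iota$ takes the value $0$. If instead we leave $\iota$ free, then we obtain Dixon's theorem over $\R$, and with it the middle term of (\ref{eq:chain}).

\begin{corollary}\label{cor:dixon}
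Every real ternary form of odd degree is the determinant of a real symmetric net. A nonzero form $f$ of degree $n=2d$ is such a determinant if and only if (d) holds and no connected component of $\{x\in\R^3:(-1)^df(x)<0\}$ contains a pair $\pm x$. Hence, for plane curves, $\mathcal{S}_{\rm real}\backslash\mathcal{S}_{\rm veryreal}$ consists exactly of the curves of degree $n\equiv2\pmod4$ without real points.
\end{corollary}

Earlier results on indefinite nets deal mainly with smooth curves. Vinnikov \cite{Vin} parametrized their Hermitian representations. Degtyarev, Itenberg and Kharlamov \cite{DIK} related the index function of a real symmetric net to a real theta characteristic, and they constructed nets after deforming the curve. Real representations of smooth hyperbolic curves are studied in \cite{PSV}. For definite nets one can pass from generic forms to all forms by compactness. That route is not available here, because the determinant does not bound the entries of an indefinite net. Nor can Theorem \ref{thm:index} be proved one factor at a time; see Example \ref{ex:blocks}.

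On the side of nonnegativity, Bielawski \cite{Bie} produced nonnegative resultants from curves without real points, and the $2\times2$ Study determinant appears in \cite{NS} as a nonnegative quartic that is not a sum of squares. Closest to Theorem \ref{thm:quat} is the work of Br\"user and Kummer \cite{BK}. They write every smooth positive ternary quartic as the determinant of a positive semidefinite symmetric matrix of quadrics, and they show that the Robinson sextic has no representation of that kind.

Our proofs build on several known tools. Matrices are obtained from a trace form, as in Hanselka's proof of the Helton--Vinnikov theorem \cite{Han}. Square roots of the canonical bundle are glued by means of the residue form, following Mumford \cite{Mum} and Harris \cite{Har}. Witt's theorem on curves without real points \cite{Witt} enters much as it does in \cite{PRSS}. The main point is that the square root can always be chosen without sections, and with the required signs, while the curve stays fixed.

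\smallskip

Section 2 displays explicit matrices and proves the easy direction of both theorems. Section 3 constructs nets from meromorphic differentials and proves Theorem \ref{thm:quat}. Section 4 uses the singular points of the curve to prove Theorem \ref{thm:index}. Section 5 derives Corollary \ref{cor:dixon}, a Hermitian version of Theorem \ref{thm:index}, and the theorems of Helton--Vinnikov and Hilbert.

\section{Three Sextics and Four Obstructions}

The first block matrix in (\ref{eq:study}) is the image of $M$ under the usual ring embedding of $\HH^{d\times d}$ into $\C^{2d\times2d}$. Hence $\Sdet$ is multiplicative. It equals $1$ on permutation matrices and on unipotent triangular matrices, and it equals $\prod|m_{kk}|^2$ on diagonal matrices. By Gaussian elimination, $\Sdet(M)\geq0$ for all $M$. This is the if-direction of Theorem \ref{thm:quat}. We refer to \cite{Asl} for background.

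The best known nonnegative ternary forms that are not sums of squares are three sextics, surveyed in \cite{Rez}. Here are their matrices, in the variables $x,y,z$. The identities can be checked by expanding the $6\times6$-determinant (\ref{eq:study}).

\begin{example}
For real $a,b,c,u,v,w$ we have
\[
\Sdet\begin{bmatrix}a\qi&-w&v\\ w&b\qj&-u\\ -v&u&c\qk\end{bmatrix}
\;=\;a^2u^4+b^2v^4+c^2w^4+a^2b^2c^2-4\,abcuvw .
\]
Put $(u,v,w)=(x,y,z)$. The choice $(a,b,c)=(y,x,z)$ gives the {\em Motzkin form} $x^4y^2+x^2y^4+z^6-3x^2y^2z^2$. The choice $(a,b,c)=(y,z,x)$ gives the {\em Choi--Lam form} $x^4y^2+y^4z^2+z^4x^2-3x^2y^2z^2$. \hfill$\diamondsuit$
\end{example}

\begin{example}\label{ex:robinson}
The {\em Robinson form}
\[
x^6+y^6+z^6-(x^4y^2+x^2y^4+x^4z^2+x^2z^4+y^4z^2+y^2z^4)+3x^2y^2z^2
\]
has ten real zeros. It equals
\[
\frac{1}{1296}\,\Sdet\begin{bmatrix}
2x\qi+y\qj+z\qk&4z-y\qi-x\qj&-4y-z\qi-x\qk\\
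-4z-y\qi-x\qj&x\qi+2y\qj+z\qk&4x-z\qj-y\qk\\
4y-z\qi-x\qk&-4x-z\qj-y\qk&x\qi+y\qj+2z\qk
\end{bmatrix}.
\]
The zero $(1:1:1)$ is visible from the fact that all row sums vanish there. \hfill$\diamondsuit$
\end{example}

For real symmetric nets, the factors of $f$ must sometimes interact.

\begin{example}\label{ex:blocks}
Consider the two nets
\[
\begin{bmatrix}-x&0&y\\0&-x&z\\y&z&x\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}0&z&y\\z&0&x\\y&x&0\end{bmatrix}.
\]
The first has determinant $x(x^2+y^2+z^2)$, although the quadratic factor alone is not very real. The second has determinant $2xyz$. For that form, exactly five functions $\iota$ satisfy (a), (b), (c). Four of them vanish on an octant and come from diagonal nets. The fifth takes only the values $1$ and $2$, and it belongs to the net on the right. \hfill$\diamondsuit$
\end{example}

\begin{proof}[Proof of the only-if direction in Theorem \ref{thm:index}]
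Conditions (a) and (b) hold because $A(-x)=-A(x)$ and $f$ is the product of the eigenvalues. At a point as in (c), the form $f$ vanishes to order exactly $m$, so the corank of $A$ is at most $m$. The nonzero eigenvalues keep their signs nearby, and (c) follows.

Condition (d) is a small case of a theorem of Adams, Lax and Phillips \cite{ALP}. Here is a direct argument. Suppose that $f$ has no real zero. Then $\iota$ is constant, equal to $d=n/2$. For $x$ on the unit sphere, let $U_x\subset\R^n$ be the sum of the positive eigenspaces of $A(x)$. The sphere is simply connected, so the $d$-planes $U_x$ can be oriented continuously. The decomposition $\R^n=U_x\oplus U_{-x}$ then orients $\R^n$ in a way that does not depend on $x$. Replacing $x$ by $-x$ exchanges the summands and multiplies that orientation by $(-1)^{d^2}$. So $d$ is even.
\end{proof}

\section{Differentials and Dixon's Theorem}

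Let $f$ be a nonzero ternary form of degree $n$, for the moment with complex coefficients. Let $C$ be the disjoint union of the normalizations of the irreducible components of $V(f)$, where a component of multiplicity $m$ is taken $m$ times. This is a compact Riemann surface, possibly disconnected, with a map $\nu:C\to\C\PP^2$.

We choose coordinates, real if $f$ is real, such that $f(1,0,0)\neq0$ and the line $\{x_2=0\}$ meets the reduced curve transversally in smooth points. Put $y=x_0/x_2$ and $t=x_1/x_2$. The map $t:C\to\C\PP^1$ has degree $n$, and its polar divisor $H$ consists of $n$ distinct points. The poles of $y$ are simple and lie in $H$. For all but finitely many $b\in\C$,
\begin{equation}\label{eq:fiber}
f(a,b,1)\;=\;f(1,0,0)\prod_{t(p)=b}\bigl(a-y(p)\bigr).
\end{equation}

For a divisor $E$, we write $H^0(E)$ for the space of meromorphic functions $u$ with $\dv(u)+E\geq0$. A {\em differential} is a meromorphic $1$-form that vanishes identically on no component. Consider a differential $\omega$ with
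\begin{equation}\label{eq:omega}
\dv(\omega)\;=\;2E-D,
\end{equation}
where $D$ is a sum of distinct points outside $H$. For $p\in D$, let $L_p$ be the fiber of the line bundle $\mathcal{O}(E)$, and let $u_p\in L_p$ be the value of a local section $u$. The line $L_p$ carries the nondegenerate quadratic form
\[
r_p(u_p)\;=\;\Res_p(u^2\omega).
\]
A {\em gluing} is a partition of $D$ into pairs $\{p,p'\}$ with $\nu(p)=\nu(p')$, together with a line in $L_p\oplus L_{p'}$ for each pair that is isotropic for $r_p+r_{p'}$. A section $u$ is {\em glued} if $(u_p,u_{p'})$ lies on that line for every pair. The gluing is {\em ineffective} if $0$ is the only glued element of $H^0(E)$. For $D=0$, this says that $E$ is a theta characteristic without sections.

\begin{proposition}\label{prop:net}
Given an ineffective gluing, the space $W$ of glued elements of $H^0(E+H)$ has dimension $n$. There is a net $A(x)$ of symmetric bilinear forms on $W$ such that
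\begin{equation}\label{eq:trace}
A(a,b,1)(u,v)\;=\;\sum_{t(p)=b}\bigl(a-y(p)\bigr)\,\frac{\omega}{dt}(p)\,u(p)\,v(p)
\end{equation}
for all but finitely many $b$. Its determinant is a nonzero constant multiple of $f$.
\end{proposition}

\begin{proof}
By (\ref{eq:omega}) and Riemann--Roch, $\dim H^0(E+H)\geq n+\frac12\deg D$. Each pair imposes one linear condition, so $\dim W\geq n$. Consider the map from $W$ to the sum of the $n$ fibers of $\mathcal{O}(E+H)$ over $H$. Its kernel consists of the glued elements of $H^0(E)$, so it is an isomorphism.

Let $u,v\in W$ and $k\in\{0,1\}$, and put $\eta=y^kuv\,\omega$. Outside $H$, the poles of $\eta$ are simple and lie in $D$. The residues at the two points of a pair cancel, because the gluing line is isotropic and $y$ takes the same value at both points. The trace of $\eta$ under $t$ is the rational $1$-form $\beta_k(b)\,db$, where
\[
\beta_k(b)\;=\;\sum_{t(p)=b}\frac{\eta}{dt}(p).
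\]
At a finite point, the trace has at most a simple pole, whose residue is the sum of the residues of $\eta$ in the fiber. That sum is zero, so $\beta_k$ is a polynomial. Along $H$, the form $dt$ has double poles and $\eta$ has poles of order at most $k+2$. Hence $\deg\beta_k\leq k$. We define the net by $A(a,b,1)=a\beta_0-\beta_1(b)$, and then (\ref{eq:trace}) holds.

Letting $b\to\infty$ gives $\beta_0(u,v)=\sum_{p\in H}(uv\,\omega/dt)(p)$. This form is nondegenerate, by the isomorphism in the first paragraph. Hence, for general $b$, evaluation at the $n$ points of $t^{-1}(b)$ is an isomorphism $W\to\C^n$. It diagonalizes both $\beta_0$ and $A(a,b,1)$, and therefore
\[
\det A(a,b,1)\;=\;\det(\beta_0)\prod_{t(p)=b}\bigl(a-y(p)\bigr).
\]
We conclude by (\ref{eq:fiber}).
\end{proof}

To remove sections we shall twist $E$ by a point of order two in the Jacobian. Over $\R$ only some of these twists are allowed, and the next lemma shows that a small supply is enough. A similar use of second order theta functions appears in \cite{MP}. For a connected curve $X$, we identify its Jacobian with $H_1(X,\R)/H_1(X,\Z)$.

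\begin{lemma}\label{lem:theta}
Let $X$ be a connected compact Riemann surface of genus $g$, and let $\Lambda\subset H_1(X,\Z)$ be a primitive isotropic sublattice of rank $g$. For every divisor $N$ of degree at most $g-1$, there is a class $Z\in\frac12\Lambda/\Lambda$ with $H^0(N+Z)=0$.
\end{lemma}

\begin{proof}
The case $g=0$ is clear, and after adding points we may assume $\deg N=g-1$. Extend a basis of $\Lambda$ to a symplectic basis. The Jacobian becomes $\C^g/(\Z^g+\Omega\Z^g)$, with $\Lambda=\Z^g$. Put
\[
\theta(z,\Omega)\;=\;\sum_{m\in\Z^g}\exp\bigl(\pi i\,m^T\Omega m+2\pi i\,m^Tz\bigr),
\]
and for $c\in(\Z/2)^g$ let $\theta_c(z)$ be the partial sum over all $m\equiv c \pmod 2$. By Riemann's theorem, there is a point $z\in\C^g$ such that $H^0(N+Z)\neq0$ exactly when $\theta(z+Z,\Omega)=0$. If the lemma fails, then
\[
0\;=\;\theta(z+\tfrac12e,\Omega)\;=\;\sum_c(-1)^{c^Te}\,\theta_c(z)\qquad\text{for all } e\in\{0,1\}^g .
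\]
So $\theta_c(z)=0$ for all $c$. Multiplying two theta series, and indexing the product by the sum and the difference of the summation indices, gives
\[
\theta(z+w,2\Omega)\,\theta(z-w,2\Omega)\;=\;\sum_c\theta_c(z)\,\theta_c(w).
\]
The right side vanishes for all $w$. The left side is a product of two nonzero entire functions of $w$. This is a contradiction.
\end{proof}

Take $D=0$, choose a theta characteristic on each component of $C$, and twist it by Lemma \ref{lem:theta}. Proposition \ref{prop:net} then yields Dixon's theorem for all complex ternary forms.

From now on $f$ is real. Complex conjugation lifts to an involution $p\mapsto\overline p$ of $C$, with fixed set $C(\R)$. It acts on divisors, on functions by $\overline u(p)=\overline{u(\overline p)}$, and likewise on differentials. Invariant objects are called {\em real}. The curve $C$ is a union of invariant {\em pieces}, one for each irreducible factor of $f$ over $\R$, counted with multiplicity. A piece is either connected, or it has two components that are exchanged by conjugation.

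A {\em flow} is an orientation of the complement of a finite set in the real locus. A real point is a {\em source} if the flow leaves it on both sides, and a {\em sink} if the flow arrives on both sides. A real differential $\omega$ induces the flow along which $\omega$ is positive. The first half of the next lemma belongs to the classical theory of real curves \cite{GH,Witt}. We write $K_X$ for a canonical divisor.

\begin{lemma}\label{lem:real}
Let $D$ be a real divisor on a piece $X$. Assume one of the following:
\begin{itemize}
\item[(i)] $X(\R)$ is empty, and $\deg K_X+\deg D$ is divisible by $4$.
\item[(ii)] $X(\R)$ is not empty, $D$ is a sum of distinct points, and a flow on $X(\R)$ is given whose sources and sinks are exactly the real points of $D$.
\end{itemize}
Let $N$ be a divisor, real if $X$ is disconnected, with $\deg(D+2N)\leq0$ on each component. Then there is a real differential $\omega$ on $X$ such that
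\[
\dv(\omega)=2E-D\qquad\text{and}\qquad H^0(E+N)=0 .
\]
In case (ii) it can be chosen to induce the given flow.
\end{lemma}

\begin{proof}
We first ignore the condition on $H^0$. In case (i), start with any real differential $\omega_0$. Since conjugation has no fixed points, $\dv(\omega_0)+D=G+\overline G$ for some divisor $G$, which we take on a single component. Its degree is even by hypothesis. The Jacobian is a divisible group, so $G=2G'+\dv(h)$ for some function $h$; put $h=1$ on the other component, if there is one. Then $\omega=\omega_0/(h\overline h)$ satisfies $\dv(\omega)+D=2(G'+\overline{G'})$.

In case (ii), the flow orients the real line bundle that $\mathcal{O}(K_X+D)$ defines on $X(\R)$. Indeed, in a real local coordinate $z$, a positive generator is $dz/z$ at a source and $-dz/z$ at a sink. Now $X(\R)$ is a compact subset of an affine real curve, on which our bundle is generated by finitely many regular sections. Write a positive continuous section as a combination of these, and approximate the coefficients by polynomials. We get a real differential $\omega_0$ that induces the flow, such that $\dv(\omega_0)+D$ contains no real point. Again this divisor is $G+\overline G$. After adding a real point to $G$ if its degree is odd, we find $h$ as before. Then $\omega=\omega_0/(h\overline h)$ has a divisor of the required shape. It induces the same flow, because $h\overline h=|h|^2$ on $X(\R)$.

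On a component of genus $g$, the divisor $E+N$ has degree at most $g-1$. Multiplying $\omega$ by a real function $\phi$ with $\dv(\phi)=2Z$ replaces $E$ by $E+Z$. It remains to see that every class in some group $\frac12\Lambda/\Lambda$ as in Lemma \ref{lem:theta} is reached in this way, with $\phi\geq0$ on $X(\R)$.

If $X$ is disconnected, we twist freely on one component and define $\phi$ on the other by conjugation. So let $X$ be connected. Conjugation reverses the intersection form on $H_1(X,\Z)$. Its two eigenlattices $\Lambda^+$ and $\Lambda^-$ are therefore isotropic. They are primitive, and both have rank $g$. Every class in $\frac12\Lambda^\pm/\Lambda^\pm$ is represented by a divisor $G\pm\overline G$ with $\deg G=0$, since the real span of $\Lambda^\pm$ consists of the vectors $\gamma\pm\overline\gamma$.

In case (i) we use $\Lambda^+$. The divisor $2(G+\overline G)$ is principal and real. A function with this divisor becomes real after multiplication by a constant, and it serves as $\phi$.

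In case (ii) we use $\Lambda^-$. For a nonzero class, write $2(G-\overline G)=\dv(w)$, where $w$ is not constant. The function $w\overline w$ is constant, and it is positive because $X$ has real points. Scale $w$ so that $w\overline w=1$, and put
\[
\phi\;=\;(1+w)(1+\overline w)\;=\;w\,(1+\overline w)^2 .
\]
This function is real and nonnegative on $X(\R)$, and half of its divisor is linearly equivalent to $G-\overline G$.
\end{proof}

We need one more ingredient, namely {\em Witt's theorem} \cite{Witt}: if a connected compact Riemann surface carries an antiholomorphic involution without fixed points, then $-1$ is a sum of two squares in its field of real meromorphic functions.

\begin{proof}[Proof of Theorem \ref{thm:quat}]
Let $f\neq0$ be nonnegative. A real irreducible factor of odd multiplicity cannot change sign. Hence $f=h\overline h\cdot f_1\cdots f_r$, where $h$ is a complex form and each $f_k$ is real, nonnegative and irreducible over $\C$. By Dixon's theorem, $h=\det P$ for a complex symmetric net $P$, unless $h$ is constant. Then $P\qj$ is skew-Hermitian with Study determinant $h\overline h$. Block diagonal matrices and rescaling now reduce us to the case that $f$ is irreducible over $\C$.

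The real zeros of $f$ are minima, so they are singular points of $V(f)$, and there are finitely many of them. As $C(\R)$ is a union of circles, it is empty. By Witt's theorem there is a function $w$ on $C$ with $w\overline w=-1$. If $F$ is its divisor of zeros, then $\dv(w)=F-\overline F$. Define
\[
Ju\;=\;\overline u/w .
\]
This map is antilinear and satisfies $J^2=-1$. For any real divisor $R$, the divisor $\dv(Ju)+F+R$ is the conjugate of $\dv(u)+F+R$. So $J$ makes $H^0(F+R)$ a vector space over $\HH$, and its complex dimension is even. If $\deg R$ is large, that dimension is $\deg F+\deg R+1-g$, where $g$ is the genus of $C$. Real divisors have even degree, and hence $\deg F\equiv g-1\pmod2$.

We may thus apply Lemma \ref{lem:real}(i) with $-F-\overline F$ in the role of $D$ and with $N=F$. We obtain a real differential $\omega_0$ and a real divisor $R$ such that
\[
\dv(\omega_0)=2R+F+\overline F\qquad\text{and}\qquad H^0(R+F)=0 .
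\]
The differential $\omega=i\,w\,\omega_0$ has divisor $2(R+F)$. Proposition \ref{prop:net}, with no points to be glued, gives a symmetric net $A(x)$ on $W=H^0(R+F+H)$. This space is stable under $J$. From $\overline w=-1/w$ we get $(Ju)(Jv)\,\omega=\overline{uv\,\omega}$, and then (\ref{eq:trace}) shows
\begin{equation}\label{eq:J}
A(x)(Ju,Jv)\;=\;\overline{A(x)(u,v)}\qquad\text{for } x\in\R^3 .
\end{equation}
Choose a basis of $W$ of the form $u_1,\dots,u_d,Ju_1,\dots,Ju_d$. Put $P_{kl}=A(x)(u_k,u_l)$ and $Q_{kl}=A(x)(u_k,Ju_l)$. By (\ref{eq:J}) and $J^2=-1$, the Gram matrix of $A(x)$ is
\[
\begin{bmatrix}P&Q\\-\overline Q&\overline P\end{bmatrix}.
\]
It is symmetric, so $M=Q+P\qj$ is skew-Hermitian. We have $\Sdet(M)=cf$ with $c\neq0$. Both forms are nonnegative, so $c>0$, and a real rescaling of $M$ finishes the proof.
\end{proof}

\section{Gluing at the singular points}

We turn to the if-direction of Theorem \ref{thm:index}, keeping the notation of Section 3. The first step converts the index function into a flow. A flow on $C(\R)$ is {\em balanced} if it has no source or sink in $H$, and each fiber of $\nu$ contains as many sources as sinks. For all but finitely many $p\in C(\R)$, we put $\epsilon(p)=1$ if $t$ increases along the flow at $p$, and $\epsilon(p)=-1$ if it decreases.

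\begin{lemma}\label{lem:flow}
If $\iota$ satisfies (a), (b) and (c), then there is a balanced flow on $C(\R)$ such that
\begin{equation}\label{eq:signature}
n-2\,\iota(a,b,1)\;=\sum_{p\in C(\R),\ t(p)=b}\epsilon(p)\,\sign\bigl(a-y(p)\bigr)
\end{equation}
for all real $b$ outside a finite set and all real $a$ with $f(a,b,1)\neq0$.
\end{lemma}

\begin{proof}
Put $s=n-2\iota$. By (a), this function is odd. Discard the finitely many $b$ for which the line $\{x_1=bx_2\}$ is tangent to the reduced curve or contains one of its singular points. Consider a real point of $V(f)$ on one of the remaining lines, and let $m$ be the multiplicity of its factor. As $a$ increases through this point, $s(a,b,1)$ jumps by some amount $2j$. By (b) and (c), we have $j\equiv m\pmod2$ and $|j|\leq m$.

The point has $m$ preimages in $C$, all real, one on each copy of the factor. Number these copies once and for all. Put $\epsilon=1$ on the first $(m+j)/2$ preimages and $\epsilon=-1$ on the others. Since $j$ is locally constant along the curve, this defines a flow. As functions of $a$, the two sides of (\ref{eq:signature}) now have the same jumps. Each side takes opposite values at $a=+\infty$ and $a=-\infty$; on the left, these are $s(1,0,0)$ and $s(-1,0,0)$. So the two sides agree.

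Near $H$ we use the identity $s(a,b,1)=\sign(b)\,s(a/b,1,1/b)$. For either sign of $b$, it shows that $2j$ is also the jump of $s(a',1,1/b)$ as $a'$ increases. Hence $j$ and $\epsilon$ do not change when $b$ passes through $\infty$. The direction of increasing $t$ is an orientation of the circle $\R\PP^1$, so there is no source or sink in $H$.

Finally, let $(a_0:b_0:1)$ be any real point of $V(f)$. Take $\delta>0$ so small that $a_0$ is the only root of $f(a,b_0,1)$ in $[a_0-\delta,a_0+\delta]$. Consider the half-branches of $C(\R)$ at the preimages of our point. The sum of $\epsilon$ over those with $t>b_0$ equals
\[
\tfrac12\bigl(s(a_0+\delta,b_0,1)-s(a_0-\delta,b_0,1)\bigr),
\]
and so does the sum over those with $t<b_0$. A half-branch of the first kind is outgoing when $\epsilon=1$, and one of the second kind is outgoing when $\epsilon=-1$. Thus the numbers of outgoing and incoming half-branches agree, and so do the numbers of sources and sinks.
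\end{proof}

A {\em hyperbolic plane} is a real plane with a quadratic form of signature $(1,1)$. It has two isotropic lines.

\begin{lemma}\label{lem:lines}
Let $U$ be a totally isotropic subspace of an orthogonal sum $\Pi_1\oplus\cdots\oplus\Pi_l$ of hyperbolic planes. There are isotropic lines $\Gamma_k\subset\Pi_k$ with $U\cap(\Gamma_1\oplus\cdots\oplus\Gamma_l)=0$.
\end{lemma}

\begin{proof}
We choose the lines in turn, keeping the sum $U+\Gamma_1+\cdots+\Gamma_k$ direct. Let $e,e'$ span the isotropic lines of $\Pi_{k+1}$. If neither can be added, then $U$ contains vectors $e+\gamma$ and $e'+\gamma'$ with $\gamma,\gamma'\in\Gamma_1\oplus\cdots\oplus\Gamma_k$. Their inner product is $\langle e,e'\rangle\neq0$, which is impossible.
\end{proof}

\begin{proof}[Proof of the if direction in Theorem \ref{thm:index}]
Fix a balanced flow as in Lemma \ref{lem:flow}. We construct a real differential that induces it, together with an ineffective gluing that is invariant under conjugation.

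\smallskip
{\em Step 1: The divisor $D$.} Call a piece {\em exceptional} if its factor has no real zero and has degree $\equiv2\pmod4$. Arrange the exceptional pieces in couples. In each couple, call one piece the {\em cap} and the other its {\em host}. Suppose that one exceptional piece is left over. Then $f$ has a real zero. Otherwise all factors would have even degree, and $n\equiv2\pmod4$ would contradict (d). In this case the leftover piece is also a cap, and its host is any piece whose factor has a real zero. Each host has exactly one cap.

We form a real divisor $D$ from three kinds of points.
\begin{enumerate}
\item Take all sources and sinks. Pair each source with a sink in the same fiber of $\nu$.
\item For each cap, choose a point $p^*$ on it and a point $p$ on its host with $\nu(p)=\nu(p^*)$, both outside $H$. If the two factors are proportional, this is clearly possible. If not, their curves meet in a singular point of the reduced curve, which is off the line $\{x_2=0\}$. The point $\nu(p)$ is not real, because the factor of the cap has no real zero. Take the four points $p,\overline p,p^*,\overline{p^*}$.
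\item Suppose that a piece $X$ has no real points, and that the points chosen so far give $\deg K_X+\deg D|_X\equiv2\pmod4$. Take a pair $q,\overline q$ on $X$ over a real zero of its factor.
\end{enumerate}
We must check that the real zero in the third item exists. Suppose that the factor of $X$ has no real zero. Its degree $k$ is even, and its singular points come in conjugate pairs, so the sum $\delta$ of their delta invariants is even. Hence
\[
\deg K_X\;=\;k(k-3)-2\delta\;\equiv\;k\pmod 4 .
\]
The second item puts two points on $X$ if $k\equiv2\pmod4$, and none if $k\equiv0\pmod4$. So the third item does not apply to $X$. When it does apply, $\nu(q)$ is a singular point, and so $q\notin H$. All chosen points are distinct: those of the first kind are real, those of the second kind have nonreal image, and those of the third kind are nonreal with real image.

\smallskip
{\em Step 2: The differential.} Every piece now satisfies (i) or (ii) of Lemma \ref{lem:real}. Taking $N=-D$, we obtain a real differential $\omega$ on $C$ that induces our flow, with
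\[
\dv(\omega)=2E-D\qquad\text{and}\qquad H^0(E-D)=0 .
\]
In particular, on each piece, an element of $H^0(E)$ is determined by its values at the points of $D$.

\smallskip
{\em Step 3: Gluing away from the caps.} Let $C'$ be the union of the pieces that are not caps. The points of $D$ on $C'$ fall into source-sink pairs, pairs $\{p,\overline p\}$ on hosts, and pairs $\{q,\overline q\}$. For each pair, the conjugation-invariant vectors in the sum of the two fibers form a real plane, and the residue form makes it hyperbolic. Indeed, the residue form is positive at a source and negative at a sink. For a conjugate pair $\{p,\overline p\}$, it sends $(\xi,\overline\xi)$ to $2\,{\rm Re}\,r_p(\xi)$, and the same holds for $\{q,\overline q\}$.

The real elements of $H^0(E|_{C'})$ embed in the sum of these planes. Their image $U$ is totally isotropic by the residue theorem. Lemma \ref{lem:lines} provides an isotropic line in each plane such that the sum of the lines meets $U$ only in $0$. For the source-sink pairs and the pairs $\{q,\overline q\}$, the two points have the same image under $\nu$, and we take the complexifications of these lines as gluing lines.

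\smallskip
{\em Step 4: Attaching the caps.} The points $p$ and $\overline p$ on a host have different images, so they cannot be glued to each other. The cap will impose the same condition. Let $(\xi,\overline\xi)$ span the real line chosen for $\{p,\overline p\}$ in Step 3. Then $r_p(\xi)$ is purely imaginary and nonzero.

The only points of $D$ on the cap are $p^*$ and $\overline{p^*}$. By the residue theorem, the values of all real sections of $\mathcal{O}(E)$ on the cap lie on one real isotropic line, spanned by some $(\zeta,\overline\zeta)$. Again $r_{p^*}(\zeta)$ is purely imaginary and nonzero. Multiply $\omega$ on the cap by a nonzero real constant so that
\[
r_{p^*}(\zeta)\;=\;-\,r_p(\xi).
\]
This changes neither $E$ nor the flow, since the cap has no real points. Glue $\{p,p^*\}$ by the line $\C(\xi,\zeta)$, and glue $\{\overline p,\overline{p^*}\}$ by the conjugate line. Both are isotropic.

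We now have a gluing of all of $D$ that is invariant under conjugation. Let $u$ be a real glued element of $H^0(E)$. On each cap, $u_{p^*}=\lambda\zeta$ with $\lambda$ real, and hence $u_p=\lambda\xi$. So all values of $u|_{C'}$ lie on the lines of Step 3, and therefore $u|_{C'}=0$. Then each $\lambda$ is zero, and $u$ vanishes on the caps as well. The glued elements of $H^0(E)$ are spanned by real ones, so the gluing is ineffective.

\smallskip
{\em Step 5: The net.} The space $W$ in Proposition \ref{prop:net} has a basis of real functions. In that basis, $A(x)$ is a real symmetric net with $\det A=cf$ and $c\neq0$. For general real $b$, evaluation on $t^{-1}(b)$ identifies the real part of $W$ with a sum of copies of $\R$, one for each real point, and copies of $\C$, one for each conjugate pair. In (\ref{eq:trace}), a conjugate pair contributes a hyperbolic plane. A real point $p$ contributes a square with sign $\epsilon(p)\sign(a-y(p))$. By (\ref{eq:signature}), the matrix $A(a,b,1)$ has signature $n-2\iota(a,b,1)$.

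Thus the index function of $A$ agrees with $\iota$ on a dense subset of $\{x_2>0\}$. Both are locally constant and satisfy (a), so they agree everywhere. By (b) we have $c>0$, and $c^{-1/n}A(x)$ is the desired net.
\end{proof}

\section{Classical dividends}

This section applies the two theorems to particular forms and particular index functions. We begin with the index functions that stay as close to $n/2$ as possible.

\begin{proof}[Proof of Corollary \ref{cor:dixon}]
Let $f\neq0$ have degree $2d+1$. Define $\iota(x)\in\{d,d+1\}$ by condition (b). Then (a) holds because $f$ is odd, and (c) and (d) are clear.

Now let $n=2d$. If a component of $\{f\neq0\}$ contains a pair $\pm x$, then (a) forces $\iota=d$ there, and (b) forces $(-1)^df>0$. So the stated conditions are necessary. If they hold, the components of $\{(-1)^df<0\}$ come in antipodal couples. Put $\iota=d-1$ on one member of each couple, $\iota=d+1$ on the other, and $\iota=d$ on $\{(-1)^df>0\}$. The jump is $1$ across a factor of odd multiplicity, and at most $2$ across a factor of even multiplicity. So Theorem \ref{thm:index} applies.

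The condition on components cannot fail for both $f$ and $-f$, since any two noncontractible loops in $\R\PP^2$ meet. Hence only (d) can prevent $V(f)$ from being very real.
\end{proof}

\begin{example}
Let $p(x_1,x_2)$ be a real polynomial of degree $2d$ that takes a positive value and whose leading form is negative definite. The set $\{p>0\}$ is bounded, but it may be disconnected and have holes or singular boundary. Let $h$ be the homogenization of $p$ by $x_0$, and put $f=(-1)^{d+1}h$. Set $\iota=d$ where $h<0$, and $\iota=d-\sign(x_0)$ where $h>0$. Conditions (a)--(d) hold. We obtain a real symmetric $2d\times2d$-matrix $A(1,x_1,x_2)$ whose $(d+1)$-st largest eigenvalue has the sign of $p$ wherever $p\neq0$. The smallest eigenvalue of a linear matrix defines only convex sets, but a middle eigenvalue defines all these regions, up to points of the curve $\{p=0\}$. \hfill$\diamondsuit$
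\end{example}

At the other extreme are the index functions that range from $0$ to $n$.

\begin{corollary}[Helton--Vinnikov \cite{HV}]
Let $f$ be a ternary form that is hyperbolic with respect to $e\in\R^3$, with $f(e)>0$. Then $f=\det A(x)$ for a real symmetric net with $A(e)$ positive definite.
\end{corollary}

\begin{proof}
Let $\iota(x)$ be the number of negative roots of the real-rooted polynomial $\lambda\mapsto f(x-\lambda e)$. The roots change sign with $x$, and their product is $f(x)/f(e)$. This gives (a) and (b). At all but finitely many points of a factor of multiplicity $m$, the root $\lambda=0$ has multiplicity $m$. The jump of $\iota$ is constant along smooth arcs, so (c) holds. Also (d) holds, as $f$ has real zeros. Now apply Theorem \ref{thm:index} and note that $\iota(e)=0$.
\end{proof}

Taken together, our two theorems also settle the Hermitian problem.

\begin{corollary}
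Let $f$ and $\iota$ be as in Theorem \ref{thm:index}. There is a net of complex Hermitian $n\times n$-matrices with determinant $f$ and index function $\iota$ if and only if (a), (b) and (c) hold.
\end{corollary}

\begin{proof}
Necessity is proved as in Section 2. If (d) also holds, then Theorem \ref{thm:index} applies. Otherwise $n=2d$ with $d$ odd, and $f$ has no real zero. Then $\iota=d$ and $f<0$ on $\R^3\backslash\{0\}$. By Theorem \ref{thm:quat}, $-f=\Sdet(M)$ with $M$ skew-Hermitian. Multiply the first block matrix in (\ref{eq:study}) by $i$. The result is a Hermitian net with determinant $f$. Its index function is constant, hence equal to $d$.
\end{proof}

We now return to sums of squares. For $d=2$, Theorem \ref{thm:quat} has an explicit shape. If $a,c$ are imaginary quaternions and $b\in\HH$, then one step of Gaussian elimination gives
\begin{equation}\label{eq:two}
\Sdet\begin{bmatrix}a&b\\-\overline b&c\end{bmatrix}
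\;=\;|a|^2|c|^2-2\,\langle c,\overline b\,a\,b\rangle+|b|^4 ,
\end{equation}
where $\langle\,\cdot\,,\cdot\,\rangle$ is the Euclidean inner product on $\HH$.

\begin{corollary}[Hilbert \cite{Hil88,Hil93}]
A nonnegative ternary quartic is a sum of three squares of quadratic forms. A nonnegative ternary form of any degree is a sum of four squares of rational functions.
\end{corollary}

\begin{proof}
Write the quartic as $\Sdet(M)$. The symmetric matrix in (\ref{eq:study}) is a net of quadrics on $\C^4$ that satisfies (\ref{eq:J}) for the standard quaternionic structure $J$. Three quadrics in $\C\PP^3$ have a common point $u_1$. Pass to a basis $u_1,u_2,Ju_1,Ju_2$, and rescale to restore the determinant. Now $P_{11}=0$, so the corner entry of $M$ is $a=\ell\,\qi$ for a real linear form $\ell$. Then (\ref{eq:two}) equals $|\ell c-\overline b\,\qi\,b|^2$. This is the squared norm of an imaginary quaternion whose three coordinates are quadratic forms.

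In any degree, Gaussian elimination over the division ring $\HH\otimes\R(x_0,x_1,x_2)$ writes $\Sdet(M)$ as a product of squared norms, hence as a single squared norm.
\end{proof}

\begin{remark}
The Study determinant of $M$ is the Moore determinant of the Hermitian matrix $MM^*$; see \cite{Asl}. So every nonnegative ternary form of degree $2d$ is the Moore determinant of an everywhere positive semidefinite $d\times d$-matrix of quaternionic quadratic forms. By \cite{BK}, the quaternions cannot be replaced by the real numbers here, already for the form in Example \ref{ex:robinson}.
\end{remark}

\begin{remark}
Three variables is the limit for both theorems. A symmetroid surface of degree at least two is singular, so no smooth positive or hyperbolic surface of such a degree is a symmetroid. For Theorem \ref{thm:quat}, it does not help to allow arbitrary quaternionic matrices with polynomial entries. The Motzkin form $m(x,y,z)$ is not a sum of three squares of rational functions \cite{CEP}. By Cassels' theorem \cite{Cas}, the nonnegative sextic $m(x,y,z)+w^2z^4$ is then not a sum of four such squares. Hence it is not a Study determinant of any size.
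\end{remark}

\end{document}
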